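\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A sharp tractability threshold for entropy-regularized\\ inverse reinforcement learning}
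\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse reinforcement learning (IRL) is usually solved by repeated calls to a reinforcement learning (RL) method. The guarantees for this reduction require demonstrations longer than the expert's planning horizon. We determine when the reduction exists for shorter demonstrations. Say that the data have drift at most $\kappa$ if one step of the expert multiplies the probability of each state by at most $\gamma^{-\kappa}$, where $\gamma$ is the discount factor. For $\kappa\le1$, a stochastic gradient method finds a reward that makes the expert $\varepsilon$-optimal with polynomially many demonstrations and RL calls, even if each demonstration is a single decision. For every $\kappa>1$, any algorithm needs $\exp(T^{\Omega(1)})$ demonstrations, simulator calls or RL calls, where $T$ is the planning horizon measured in demonstration lengths. This lower bound is unconditional, and it holds although polynomially many demonstrations determine an accurate reward. Assuming that learning parity with noise is hard, the same threshold governs the running time in known deterministic environments where planning is easy.
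\end{abstract}

\section{Introduction}
Inverse reinforcement learning (IRL) asks for a reward that explains the decisions of an expert in a Markov decision process (MDP). The standard solution is a reduction to the forward problem \cite{AN04,SS07,ZBD10,HE16}. One guesses a reward, solves the resulting reinforcement learning (RL) problem, compares the solution with the demonstrations, and corrects the guess. With entropy regularization and linear rewards, this is convex optimization. The convexity, however, relies on seeing the expert's whole future. In the bound of Renard, Schlaginhaufen, Ni and Kamgarpour \cite{RSNK24}, demonstrations of length $H$ leave an error of order $\gamma^H$, so they must be longer than the planning horizon $1/(1-\gamma)$.

Real demonstrations are often far shorter. Driving logs are cut into clips, and Rust's study of engine replacement \cite{Rust87} uses a monthly discount factor of $0.9999$ with about ten years of data. This need not be a statistical problem, because a single decision of an optimal agent already reflects its plans. But the likelihood of short demonstrations is in general not concave. It is therefore unclear when being able to solve RL is enough to solve IRL.

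We show that the answer depends on how fast the state distribution of the observed experts changes. If it changes no faster than the experts discount the future, IRL reduces to RL. If it may change faster by any constant factor, no efficient reduction exists.

\subsection{Related work}
The authors of \cite{RSNK24} study a model-free single-loop algorithm and measure a reward by the suboptimality of the expert under it. We adopt their setting, metric and geometric rollouts, but do not use their convergence theorem. For complete trajectories, the authors of \cite{ZHG22} show by a telescoping identity that the population likelihood equals the min-max objective. The authors of \cite{SK26} prove this equivalence on Borel spaces and derive fast statistical rates. Telescoping along observed transitions also appears in \cite{KNT20,Garg21}. Our upper bound is a short extension of this idea.

A second line of work uses isolated transitions. It first fits the expert's policy and then inverts the Bellman equation \cite{HM93,AM02,LKB25}. Its guarantees presuppose that the first step can be carried out. Our lower bounds allow arbitrary outputs, so they apply to that step too.

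Lower bounds for IRL have mainly been statistical \cite{MLR23,ZWB23}, or have come from the cost of exploration \cite{Swamy23}. Learning parity with noise has been used to separate RL from regression \cite{GMR24}, and cryptographic hardness is known for imitating a misspecified expert \cite{RBHKF25}. In our instances the expert is exactly realizable, the data are sufficient, and RL is free or easy. We are not aware of an earlier sharp threshold in the data distribution, or of an unconditional separation of this kind between IRL and RL.

\subsection{Contributions}
We identify the drift $\kappa=1$ as the boundary of tractability for IRL from short demonstrations. For $\kappa\le1$, we remove the truncation error $\gamma^H$ for every $H\ge1$ (Theorem~\ref{thm:upper}). Our main result is a stretched-exponential lower bound for every $\kappa>1$, against learners that may call an exact RL solver on arbitrary rewards (Theorem~\ref{thm:oracle}). The bound remains superpolynomial until $H$ is within a polylogarithmic factor of the planning horizon. The same construction gives computational hardness in a fully known MDP (Theorem~\ref{thm:lpn}).

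\section{Background}
\subsection{Notation}
For a signed measure $\mu$ and a function $f$ on a finite set, let $\ip{\mu}{f}=\sum_s\mu(s)f(s)$. We write $\mu_+$ and $\mu_-$ for the positive and negative parts of $\mu$. Inequalities between measures are pointwise. Logarithms are natural, $\F$ is the field with two elements, and $X\sim\operatorname{Geom}(1-\gamma)$ means $\Pr(X=h)=(1-\gamma)\gamma^h$ for $h\ge0$.

\subsection{Markov decision processes}
We consider finite state and action spaces $\Scal$ and $\Acal$, a transition kernel $P$, an initial distribution $\nu_0$, a discount factor $\gamma\in(0,1)$ and a temperature $\tau>0$. The value of a policy $\pi$ under a reward $r$ is
\[
V_r^\pi(s)=\E_\pi\Big[\sum_{h\ge0}\gamma^h\big(r(s_h,a_h)-\tau\log\pi(a_h|s_h)\big)\,\Big|\,s_0=s\Big],\qquad J_r^\pi=\ip{\nu_0}{V^\pi_r}.
\]
The optimal values satisfy $Q^*_r=r+\gamma PV_r^*$ and $V_r^*(s)=\tau\log\sum_a e^{Q_r^*(s,a)/\tau}$. The optimal policy is $\pi^*_r(a|s)=e^{(Q_r^*(s,a)-V_r^*(s))/\tau}$.

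Let $\pi^E$ be the expert policy, $P_E$ its state transition matrix, and $\nu_h=\nu_0P_E^h$. Put $d_r=V_r^*-V_r^{\pi^E}\ge0$ and $\kl_r(s)=\operatorname{KL}(\pi^E(\cdot|s)\|\pi_r^*(\cdot|s))$. Subtracting the two Bellman equations gives the soft suboptimality identity \cite[Lemma 26]{Mei20}
\begin{equation}\label{eq:gap}
d_r-\gamma P_Ed_r=\tau\kl_r,\qquad \Gap(r):=J_r^*-J_r^{\pi^E}=\tau\sum_{h\ge0}\gamma^h\ip{\nu_h}{\kl_r}.
\end{equation}

\subsection{Problem statement}
The reward class consists of $r_w=\ip{w}{\phi}$, where $\phi:\Scal\times\Acal\to[-1,1]^k$ and $w\in W=\{w:\|w\|_1\le1\}$. We abbreviate the subscript $r_w$ to $w$ and set $\varepsilon_{\rm real}=\min_{w\in W}\Gap(r_w)$. The expert is \emph{realizable} if $\pi^E=\pi^*_{w^E}$ for some $w^E\in W$. A demonstration is an independent expert trajectory $(s_0,a_0,\dots,a_{H-1},s_H)$ with $s_0\sim\nu_0$. The goal is a reward $\hat r$ with small $\Gap(\hat r)$.

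\begin{assumption}[Drift at most $\kappa$]\label{asm:drift}
We have $\nu_1\le\gamma^{-\kappa}\nu_0$.
\end{assumption}

Stationary data have drift $0$. For $\beta=\gamma^\kappa<1$, the assumption holds exactly when $\nu_0=(1-\beta)\sum_t\beta^t\rho P_E^t$ for some distribution $\rho$. The demonstrations then come from a cross-section of a population of experts that grows by the factor $1/\beta$ per step, with ages unobserved. Thus $\kappa$ is the ratio of the growth rate to the discount rate.

We measure coverage by the mismatch coefficient $\vartheta$, the least constant with $(1-\gamma)\sum_h\gamma^h\nu_h\le\vartheta\nu_0$. For a realizable expert in a known MDP, $\poly(k,\vartheta,1/(1-\gamma),1/\varepsilon)$ demonstrations suffice whatever the drift (Proposition~\ref{prop:stat}). We study the cost of using them in two models.

\paragraph{Black-box model} The learner knows $\Scal,\Acal,\gamma,\tau,k,H$ and has unlimited computation. Each of the following counts as one \emph{call}.
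\begin{enumerate}
\item Draw a demonstration.
\item For any $(s,a)$, obtain $\phi(s,a)$ and a sample of $P(\cdot|s,a)$.
\item For any state $s$ and any function $f:\Scal\times\Acal\times\R^k\to\R$, obtain a trajectory of $\pi^*_r$ from $s$, of any requested length and with its features. Here $r(s,a)=f(s,a,\phi(s,a))$.
\end{enumerate}
Rescaling $f$ gives access to every temperature. The output is any reward of the form $f(s,a,\phi(s,a))$.

\paragraph{White-box model} States are bit strings, and $P$ and $\phi$ are known programs. The learner receives demonstrations and outputs a program for a reward. Its running time includes the time to evaluate that program. Real numbers are computed to polynomially many bits, and we suppress the exponentially small rounding errors.

\section{Proposed algorithm}
We alternate between policy and reward updates. The change from the usual scheme is that the learner's own policy completes each demonstration.

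\paragraph{Policy update} In round $t$, any RL procedure may choose a stationary policy $\pi^t$ from the current reward $r_{w^t}$ and the past. Over $N$ rounds, it enters our analysis only through
\[
\delta:=\frac1N\sum_{t=0}^{N-1}\E\big[J^*_{w^t}-J^{\pi^t}_{w^t}\big].
\]
An exact solver has $\delta=0$. Model-free and single-loop updates are also allowed.

\paragraph{Reward update} Given a fresh demonstration, we take a projected step in the direction $-g^t$, where
\begin{equation}\label{eq:grad}
g^t=\hat\sigma^{\pi^t}(s_0)-\sum_{h=0}^{H-1}\gamma^h\phi(s_h,a_h)-\gamma^H\hat\sigma^{\pi^t}(s_H).
\end{equation}

\subsection{Sampling scheme}
To compute $\hat\sigma^\pi(s)$, we draw $X\sim\operatorname{Geom}(1-\gamma)$, run $\pi$ from $s$, and add up the features at times $0,\dots,X$. This is an unbiased estimate of $\sigma^\pi(s)=\E_\pi[\sum_h\gamma^h\phi(s_h,a_h)\mid s_0=s]$. Moreover, $\E\|\hat\sigma^\pi(s)\|_2^2\le k\E(X+1)^2\le2k/(1-\gamma)^2$.

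\subsection{Algorithm summary}
Algorithm~\ref{alg} uses one demonstration and two rollouts per round.
\begin{algorithm}[h]
\caption{IRL with completed demonstrations}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} step size $\eta_w$ and number of rounds $N$. Set $w^0=0$.
\For{$t=0,\dots,N-1$}
\State Update the policy $\pi^t$ for the reward $r_{w^t}$.
\State Draw a demonstration and compute $g^t$ by \eqref{eq:grad}.
\State Let $w^{t+1}$ be the Euclidean projection of $w^t-\eta_wg^t$ onto $W$.
\EndFor
\State \textbf{Output:} $\bar r=r_{\bar w}$, where $\bar w=\frac1N\sum_{t<N}w^t$.
\end{algorithmic}
\end{algorithm}

\section{Complexity analysis}
Section~\ref{sec:upper} analyzes Algorithm~\ref{alg} and Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:instances} constructs the hard instances, and Section~\ref{sec:proofs} completes the proofs.

\subsection{Convergence below the threshold}\label{sec:upper}
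Let $\mu=\nu_0-\gamma^H\nu_H$, let $\Delta=\|\mu_-\|_1\le\gamma^H$, and let $R=(4+\tau\log|\Acal|)/(1-\gamma)$.

\begin{theorem}\label{thm:upper}
Let $\eta_w=1/(R\sqrt{kN})$. For every integer $m\ge1$, the output of Algorithm~\ref{alg} satisfies
\[
\E\Gap(\bar r)\le m\Big(\varepsilon_{\rm real}+\delta+R\sqrt{k/N}\Big)+R\big(m^2\Delta+\gamma^{mH}\big).
\]
If Assumption~\ref{asm:drift} holds with $\kappa\le1$, then $\Delta=0$.
\end{theorem}

Suppose that the expert is realizable and the solver exact. For $\kappa\le1$, take $m=\lceil\log(2R/\varepsilon)/(H(1-\gamma))\rceil$. Then $N=\lceil4km^2R^2/\varepsilon^2\rceil$ rounds give $\E\Gap(\bar r)\le\varepsilon$, for every $H\ge1$ and without any coverage assumption. For arbitrary drift, $m=1$ gives the same conclusion once $\gamma^H\le\varepsilon/(4R)$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The sum in \eqref{eq:grad} has mean $\ip{\mu}{\sigma^{\pi^E}}$. Given the past, $g^t$ therefore has mean $\ip{\mu}{\sigma^{\pi^t}-\sigma^{\pi^E}}$. Minkowski's inequality gives $\E\|g^t\|_2^2\le kR^2$. Let $w^\circ$ attain $\varepsilon_{\rm real}$ and define
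\[
U^t(s):=\ip{w^t-w^\circ}{\sigma^{\pi^t}(s)-\sigma^{\pi^E}(s)}.
\]
Then $|U^t|\le R$. Since the entropy terms cancel,
\[
U^t=\big(V^{\pi^t}_{w^t}-V^{\pi^E}_{w^t}\big)-\big(V^{\pi^t}_{w^\circ}-V^{\pi^E}_{w^\circ}\big)\ge d_{w^t}-\big(V^*_{w^t}-V^{\pi^t}_{w^t}\big)-d_{w^\circ}.
\]
Using $\mu_+\le\nu_0$, we obtain
\[
\E\ip{g^t}{w^t-w^\circ}=\E\ip{\mu}{U^t}\ge\E\ip{\mu_+}{d_{w^t}}-\E\big[J^*_{w^t}-J^{\pi^t}_{w^t}\big]-\varepsilon_{\rm real}-R\Delta .
\]
By the regret bound for projected gradient descent \cite{Z03}, the average of the left side over $t$ is at most $1/(2\eta_wN)+\eta_wkR^2/2=R\sqrt{k/N}$. Each $d_w(s)$ is convex in $w$, so
\begin{equation}\label{eq:sgd}
\E\ip{\mu}{d_{\bar w}}\le\E\ip{\mu_+}{d_{\bar w}}\le\varepsilon_{\rm real}+\delta+R\Delta+R\sqrt{k/N}.
\end{equation}
Now put $e=d_{\bar w}-\gamma^HP_E^Hd_{\bar w}$. By \eqref{eq:gap}, $0\le e\le d_{\bar w}\le R$. Also $\ip{\nu_0}{e}=\ip{\mu}{d_{\bar w}}$. From $\gamma^H\nu_H\le\nu_0+\mu_-$, induction shows that $\gamma^{jH}\nu_{jH}$ is at most $\nu_0$ plus a nonnegative measure of mass at most $j\Delta$. Hence
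\[
\Gap(\bar r)=\sum_{j<m}\gamma^{jH}\ip{\nu_{jH}}{e}+\gamma^{mH}\ip{\nu_{mH}}{d_{\bar w}}\le m\ip{\mu}{d_{\bar w}}+\binom m2R\Delta+R\gamma^{mH}.
\]
Together with \eqref{eq:sgd}, this proves the bound. Finally, Assumption~\ref{asm:drift} implies $\nu_H\le\gamma^{-\kappa H}\nu_0$, so $\mu\ge0$ when $\kappa\le1$.
\end{proof}

\subsection{Hardness above the threshold}\label{sec:lower}
For $\kappa>1$, the preceding argument loses convexity. We now show that no other method can replace it. Since Assumption~\ref{asm:drift} weakens as $\kappa$ grows, we may take $\kappa\in(1,2]$. Given $\gamma$ and $H$, define
\begin{equation}\label{eq:TD}
T=\frac1{1-\gamma^H}\ge\frac1{H(1-\gamma)},\qquad D=\Big\lfloor\frac{T^{(1-1/\kappa)/2}}{100}\Big\rfloor .
\end{equation}
We call an instance \emph{admissible} if it has three actions, deterministic transitions, a realizable expert, drift at most $\kappa$, and
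\[
k\le T,\qquad T^{-3}\le\tau\le1,\qquad\vartheta\le1280\,T,\qquad\log|\Scal|\le\poly(T)+\log H,
\]
for a fixed polynomial. A learner \emph{succeeds} on an instance if $\Gap(\hat r)\le T^{-4}$ with probability at least $9/10$.

\begin{theorem}\label{thm:oracle}
Let $\kappa\in(1,2]$, $\gamma\in(0,1)$ and $H\ge1$ satisfy $D\ge2000\log T$. No black-box learner that makes at most $e^{D/1000}$ calls succeeds on all admissible instances.
\end{theorem}

\begin{corollary}[Sharp threshold]\label{cor}
Fix $\kappa\ge0$ and $c\in(0,1)$, and let $H=H(\gamma)\le(1-\gamma)^{-c}$. Consider realizable instances with drift at most $\kappa$. A black-box learner can achieve $\Gap(\hat r)\le\varepsilon$ with probability $9/10$ using
\[
\poly\big(k,\ |\Acal|,\ \log|\Scal|,\ \vartheta,\ \tau+1/\tau,\ 1/(1-\gamma),\ 1/\varepsilon\big)
\]
calls if and only if $\kappa\le1$.
\end{corollary}
\begin{proof}
For $\kappa\le1$, use Theorem~\ref{thm:upper} and Markov's inequality. For $\kappa>1$, apply Theorem~\ref{thm:oracle} with $\min(\kappa,2)$ and $\gamma\to1$, noting that $(1-\gamma)^{c-1}\le T\le(1-\gamma)^{-1}$.
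\end{proof}

Theorem~\ref{thm:oracle} is nearly sharp in $H$ as well. For fixed $\kappa\in(1,2]$, it stays superpolynomial in $1/(1-\gamma)$ as long as
\[
H\le\frac1{1-\gamma}\Big(\log\frac1{1-\gamma}\Big)^{-4\kappa/(\kappa-1)},
\]
whereas $H\ge\log(4R/\varepsilon)/(1-\gamma)$ always suffices. For $H=1$, it is superpolynomial already at $\kappa=1+8\log\log T/\log T$.

The white-box result uses the standard decision form of learning parity with noise (LPN) \cite{BFKL93,KSS10}.

\begin{assumption}[LPN]\label{asm:lpn}
Let $z\in\F^D$ be uniform. An LPN sample is a pair $(c,\ip cz+e)$, with $c\in\F^D$ uniform and an independent bit $e$ that equals $1$ with probability $1/4$. No $\poly(D)$-time algorithm distinguishes independent LPN samples from uniform pairs with constant advantage.
\end{assumption}

\begin{theorem}\label{thm:lpn}
Under the hypotheses of Theorem~\ref{thm:oracle}, there is a family of admissible white-box instances that share $P$ and $\phi$, and in which at most $H\poly(T)$ states are reachable from any state. A learner that succeeds on this family in time $q\le e^{D/1000}$ yields an LPN distinguisher in dimension $D$ with advantage $1/8$ and running time $\poly(q,T,H)$.
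\end{theorem}

In this family, backward induction computes $\pi_r^*(\cdot|s)$ in polynomial time for any efficiently computable reward. Yet under Assumption~\ref{asm:lpn}, IRL has no polynomial-time algorithm for any fixed $\kappa>1$ and $H\le(1-\gamma)^{-c}$ with $c<1$. In the same MDP, Algorithm~\ref{alg} takes polynomial time on all data with drift at most $1$. Every positive policy $\pi$ is optimal for the reward $\tau\log\pi$, so both theorems also rule out learning the expert's policy to the corresponding KL accuracy.

\subsection{Hard instances}\label{sec:instances}
The reward will hide a key, and deviating from the key will be costly. An expert who follows the key reveals it, so each such observation must be balanced by one in which the expert deviates. An optimal expert deviates only for a later prize. We let it earn this prize by following the key for $n$ steps after a delay $L$, which creates $n$ new revealing observations. The delay shrinks the prize by $\gamma^L$, but it shrinks the frequency of the new observations by $\gamma^{\kappa L}$. For $\kappa>1$ we can arrange
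\[
n\gamma^L\gg1\gg n\gamma^{\kappa L}.
\]
The prize then pays for the deviation, and repeated balancing leaves an exponentially small remainder.

By Lemma~\ref{lem:stretch}, it suffices to treat $H=1$, so that $T=1/(1-\gamma)$. Set
\[
\beta=\gamma^\kappa,\qquad K=\lfloor T/(2D)\rfloor,\qquad n=KD,\qquad J=D+1,\qquad\eta=e^{-D/250},
\]
and let $L$ be the least integer with $\beta^L\le1/(16n)$. The hypotheses imply $T\ge(100D)^4$ and $D\ge3\cdot10^4$. We have
\begin{equation}\label{eq:num}
\gamma^n\ge\frac12,\qquad K\ge\frac T{3D},\qquad\beta^L\ge\frac1{16T},\qquad\gamma^L\le\frac1{5D},\qquad\frac{\gamma^{L+1}K}8\ge10D .
\end{equation}
The fourth inequality follows from $\gamma^L\le(16n)^{-1/2}$. The fifth follows from $\gamma^{L+1}\ge T^{-1/\kappa}/32$ and $T^{1-1/\kappa}\ge10^4D^2$.

\paragraph{Courses} Divide the positions $0,\dots,n-1$ into $K$ blocks of length $D$. A \emph{course at position $i$} assigns an \emph{entry} $x(v)\in\F$ to every nonempty bit string $v$ that, played from position $i$, stops at the end of a block. We use two choices for the space $\Xcal_i$ of such courses.
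\begin{itemize}
\item \emph{Tabular courses} are arbitrary functions.
\item \emph{Parity courses} have $x(v)=y_b+\ip{c_b}{v^{(b)}}$. Here $b$ is the block in which $v$ stops, and $v^{(b)}$ is the part of $v$ in that block. We call $(c_b,y_b)$ a \emph{check}.
\end{itemize}
After a move $a\in\{0,1\}$, the residual course is $x^a(v)=x(av)$. In both cases this map is linear and onto $\Xcal_{i+1}$, so the residual of a uniform course is uniform. The entries of a uniform course along a fixed string are independent uniform bits.

Fix a \emph{key} $u=(u_0,\dots,u_{n-1})\in\F^n$. Write $x[1],x[2],\dots$ for the entries met when $u_i,u_{i+1},\dots$ is played from position $i$. To \emph{bias} a course is to overwrite each of these entries with $0$, independently with probability $1/8$. For a parity course, this is done by changing $y_b$. A biased uniform course has density $\prod_b(1+(-1)^{x[b]}/8)$ with respect to the uniform law. Its residual after a key move is again a biased uniform course.

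\paragraph{States and rewards} A \emph{menu} is an array of courses $M(i,a)\in\Xcal_0$, for $0\le i<n$ and $a\in\{0,1\}$. An \emph{active state} consists of
\begin{itemize}
\item a generation $j\in\{0,\dots,J\}$, a position $i\in\{0,\dots,n\}$ and a current course $x\in\Xcal_i$;
\item an offer $o\in\Xcal_0$, which is absent if $i=0$;
\item rows $i,\dots,n-1$ of a current menu $M$, and a list of $J-j$ further menus.
\end{itemize}
There are also waiting states and an absorbing sink, where all actions have the same effect and zero reward. The actions are the two moves and \emph{exit}. In an active state they act as follows.
\begin{itemize}
\item A move $a$ at $i<n$ costs $4D$ if $a\ne u_i$. If it completes a block, it also earns $8$ when $x(a)=0$ and $-9$ when $x(a)=1$. The position becomes $i+1$, the course becomes $x^a$, the offer becomes $M(i,a)$, and row $i$ is discarded.
\item A move at $i=n$ earns $4D$ and leads to the sink.
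\item Exit earns $0$. If $i=0$ or $j=J$, it leads to the sink. Otherwise it discards $x$ and $M$, passes through $L-1$ waiting states, and arrives after $L$ steps at position $0$ of generation $j+1$. There the current course is $o$, and the current menu is the first one in the list.
\end{itemize}
The expert is optimal for these rewards at temperature $1/(4T)$.

These rewards are linear in $k=n+1$ features that do not depend on $u$. Indeed, $-4D\,\one\{a\ne u_i\}=-2D+2D(-1)^{a+u_i}$. Let $\phi_0$ be the part of the reward that does not depend on $u$, divided by $4D$. For $i<n$, let $\phi_{i+1}$ equal $(-1)^a$ for a move $a$ at position $i$, and $0$ otherwise. Dividing the rewards and the temperature by $2DT$ gives
\[
w^E=\frac1T\big(2,(-1)^{u_0},\dots,(-1)^{u_{n-1}}\big)\in W,\qquad\tau=\frac1{8DT^2}.
\]

\paragraph{Initial distribution} For $0\le j<J$, let $p_j$ be probabilities proportional to $\lambda^j$, where $\lambda=4n\beta^{L+1}\le1/4$. A \emph{seed} $(s,a)$ is drawn as follows. Choose $j\sim p$, a uniform position $i<n$ and a uniform move $a$. Let $s$ be a uniform active state at $(j,i)$, and then bias its course $M(i,a)$. Define
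\[
\theta(s,a)=\one\{j\ge1,\ a=u_i\}\,\frac{\beta^i}2\Big(1+\frac{(-1)^{x[1]}}8\Big).
\]
With $t_0=L+n+1$, set $\alpha_t=\beta^t$ for $t\le t_0$, and $\alpha_t=\beta^{t_0}\gamma^{(t-t_0)/2}$ for $t>t_0$. Then $2\le\sum_t\alpha_t\le2T$.

To sample from $\nu_0$, draw a seed and an independent time $t$ with probability proportional to $\alpha_t$. If $t=0$, reject with probability $\theta(s,a)$ and start again. Once a trial is accepted, run the expert for $t$ steps from $s$ and return the state reached. Each trial is accepted with probability at least $1/2$.

The analysis rests on three lemmas, which are proved in Appendix~\ref{app:main}.

\begin{lemma}[Drift and coverage]\label{lem:drift}
For any distribution of seeds, $\nu_0$ has drift at most $\kappa$ and mismatch coefficient at most $160T$.
\end{lemma}

\begin{lemma}[Behavior of the expert]\label{lem:script}
Draw a seed $(s,a)$ of any fixed generation. With probability at least $1-\eta/3$, the expert started at $s$ follows this script: it plays $a$, exits, waits, plays $u_0,\dots,u_{n-1}$, and makes a final move into the sink.
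\end{lemma}

A demonstration is determined by its \emph{record} $(s_0,a_0)$. Let $\Lcal_0$ be the law on records obtained by normalizing the following mixture, in which all courses are independent and uniform.
\begin{itemize}
\item[(a)] With weight $p_j/(2n)$, for $j<J$, $i<n$ and $a\in\{0,1\}$: an active state at $(j,i)$ and the move $a$.
\item[(b)] With weight $\beta p_j/n$, for $j<J$ and $1\le i\le n$: an active state at $(j,i)$ and exit.
\item[(c)] With weight $\beta^tp_j$, for $j<J$ and $2\le t\le L$: waiting state number $t-1$ after generation $j$, and a uniform action.
\item[(d)] With weight $\beta^{t_0}p_j$, for $j<J$: an active state at $(j+1,n)$ and a uniform move. With weight $\sum_{t>t_0}\alpha_t$: the sink and a uniform action.
\end{itemize}
This law does not depend on the key. The law $\Lcal_u$ is obtained from it by biasing at most one course. In cases (b) and (c), we bias the offer. In case (a), with probability $\theta(s,a)$ we bias the current course but leave $x[1]$ untouched, and otherwise we bias $M(i,a)$.

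\begin{lemma}[Cancellation]\label{lem:cancel}
The law of a record is within total variation distance $\eta$ of $\Lcal_u$.
\end{lemma}

\subsection{Proofs of the lower bounds}\label{sec:proofs}
We turn a learner into a player of the following game. Run it on $q$ independent records to obtain $\hat r$. Draw an independent \emph{test seed} $(s,a)$ of generation $0$, and draw an action from $\pi^*_{\hat r}(\cdot|s)$. The learner wins if this action is $a$.

In the \emph{real} game, the records come from the expert. In the \emph{planted} game, they come from $\Lcal_u$. In the \emph{null} game, they come from $\Lcal_0$ and the test seed is left unbiased. In the null game, $a$ is a uniform bit independent of everything else, so the winning probability is at most $1/2$.

A successful learner does better in the real game. By Lemma~\ref{lem:stretch}, it achieves $\tau\ip{\nu_0}{\kl_{\hat r}}\le2T^{-4}$ with probability $9/10$. Let $\rho$ be the law of the test state. Seeds of generation $0$ are never rejected and $p_0\ge3/4$, so $\nu_0\ge\rho/(3T)$. On the event of success, Pinsker's and Jensen's inequalities give
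\[
\E_{s\sim\rho}\big\|\pi^E(\cdot|s)-\pi^*_{\hat r}(\cdot|s)\big\|_{\rm TV}\le\sqrt{3T^{-3}/\tau}=\sqrt{24D/T}\le\frac14 .
\]
Lemma~\ref{lem:script} gives $\E\,\pi^E(a|s)\ge1-\eta$. Hence
\begin{equation}\label{eq:win}
\Pr(\text{win the real game})\ge\frac9{10}\cdot\frac34-\eta\ge0.67 .
\end{equation}
Two more lemmas, also proved in Appendix~\ref{app:main}, compare the planted and null games. In the black-box model, these two games are played on the trees of action histories below the $q+1$ states. The nodes carry distinct random names, and unused names have zero features and lead to the sink.

\begin{lemma}[The RL solver misses the bias]\label{lem:oracle}
Take tabular courses, a uniform key, and a learner that makes at most $q$ calls. Its winning probabilities in the planted and null games differ by at most $6(q+1)^22^{-D}$.
\end{lemma}

\begin{lemma}[Simulation from LPN]\label{lem:lpn}
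Take parity courses. There is a $\poly(T)$-time procedure that turns LPN samples with secret $z$ into records and test seeds of the planted game with key $u=(z,\dots,z)$. The same procedure turns uniform pairs into records and test seeds of the null game.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We build a random instance from tabular courses and a uniform key. For each $j<J$, draw $2^D$ independent seeds of generation $j$. Unfold the MDP below each seed into its tree of action histories, stopping at the sink. These disjoint trees have at most $F=\exp(\poly(T))$ nodes in total. Give the nodes distinct uniformly random names in $\{1,\dots,2^DF\}$, and treat unused names as above. Define $\nu_0$ as before, except that a seed is now drawn by choosing $j\sim p$ and then one of its $2^D$ roots uniformly. By Lemmas~\ref{lem:drift} and~\ref{lem:stretch}, every outcome gives an admissible instance.

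Suppose that a learner with $q\le e^{D/1000}$ calls succeeds on all these instances. Then \eqref{eq:win} holds on average over the instance. Draw the $q$ records and the test seed in advance. We make three changes to the game.

First, use a fresh seed in every trial. The number of trials has second moment at most $6(q+1)^2$. So the two games can be coupled to agree unless a root is chosen twice, which has probability at most $6(q+1)^22^{-D}$.

Second, treat as unused the names of all nodes outside the subtrees of the $q+1$ states. The transcript is then independent of which of the remaining names these nodes received. The probability that a call names one of them is at most $q2^{1-D}$.

Third, draw the records from $\Lcal_u$. By Lemma~\ref{lem:cancel}, this changes the winning probability by at most $q\eta$.

The result is the planted game. These three errors and that of Lemma~\ref{lem:oracle} add up to less than $0.01$. So the learner wins the null game with probability at least $0.66$, a contradiction.
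\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lpn}]
Use parity courses and the keys $u=(z,\dots,z)$. A state has $\poly(T)$ bits, and $P$ and $\phi$ are computable in time $\poly(T)$ without the key. From any state, at most $2n+1$ courses can be entered in each generation. Each gives fewer than $L$ waiting states. It also gives at most four active states per position, determined by the last move and the running parity. So only $\poly(T)$ states are reachable, and their only cycle is at the sink. Admissibility follows from Lemmas~\ref{lem:drift} and~\ref{lem:stretch}.

The distinguisher generates the game by Lemma~\ref{lem:lpn}, computes $\pi^*_{\hat r}(\cdot|s)$ by backward induction, and accepts if the learner wins. On uniform pairs it accepts with probability at most $1/2$. On LPN samples it accepts with probability at least $0.67-q\eta>5/8$, by \eqref{eq:win} and Lemma~\ref{lem:cancel}.
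\end{proof}

\section{Discussion and conclusion}
For demonstrations much shorter than the planning horizon, entropy-regularized IRL reduces efficiently to RL exactly when the allowed drift is at most the discount rate. This condition first appears as the requirement of one convexity argument. Our lower bounds show that it limits every algorithm, even with a realizable expert, polynomial coverage and an exact RL solver.

The lower bounds are worst-case statements. They use exponentially many states and an inverse-polynomial target accuracy, and structured problems may well be tractable above the threshold. We do not know whether the exponent $(1-1/\kappa)/2$ is optimal. We also leave open the case $\kappa>1$ when $H$ is within a polylogarithmic factor of the planning horizon.

\appendix
\section{Proof of main lemmas}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Both claims are linear inequalities in $\nu_0$, so it suffices to consider a single seed $(s,a)$. Let $\rho_t$ be the law of the expert's state after $t$ steps from $s$. The seed contributes a multiple of $\sum_t\alpha'_t\rho_t$, where $\alpha_0'=1-\theta(s,a)$ and $\alpha'_t=\alpha_t$ for $t\ge1$. Since $\alpha'_{t+1}\ge\beta\alpha'_t$, we get $\nu_1\le\nu_0/\beta$.

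For $t'\le t$, we have $\alpha'_{t'}\le\beta^{-t_0}\gamma^{-(t-t')/2}\alpha'_t$. The coefficient of $\rho_t$ in $(1-\gamma)\sum_h\gamma^h\nu_h$ is therefore
\[
(1-\gamma)\sum_{t'\le t}\gamma^{t-t'}\alpha'_{t'}\le\frac{1-\gamma}{1-\sqrt\gamma}\,\beta^{-t_0}\alpha'_t\le160T\alpha'_t .
\]
The last step uses $\beta^{-L}\le16T$ and $\beta^{-n-1}\le5$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:script}]
We work with the unscaled rewards. Let $G(x,v)$ be the discounted reward of playing the moves $v$ on the course $x$, without the final reward at position $n$. Call $x$ \emph{poor} if $G(x,v)\le D$ for all $v$.

For $x\in\Xcal_0$, let $x_i$ be its residual after $i$ key moves, and put $G_i=G(x_i,u_i\cdots u_{n-1})$. Call $x$ \emph{rich} if
\begin{itemize}
\item[(R1)] $G_0\ge K/8$, and $G_i\ge-D$ for all $i$;
\item[(R2)] $G(x_i,v)\le G_i-1$ whenever the first move of $v$ differs from $u_i$.
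\end{itemize}

\emph{Uniform courses are poor.} Along a fixed string, the block rewards are independent. Each has range at most $17$ and a discount factor in $[1/2,1]$. For a uniform course, the sum over $h$ blocks has mean at most $-h/4$. By Hoeffding's inequality, it exceeds $y>0$ with probability at most
\[
\exp\Big(-\frac{2(y+h/4)^2}{289h}\Big)\le e^{-y/145}.
\]
At most $n^{m+1}$ nonempty strings have $m$ wrong moves, and each wrong move costs at least $2D$ after discounting. So a uniform course fails to be poor with probability at most
\[
\sum_{m\ge0}n^{m+1}e^{-(1+2m)D/145}\le Te^{-D/145}.
\]

\emph{Biased courses are rich.} Along the key, a block earns $8$ with probability $9/16$. The sum over $h$ blocks thus has mean at least $h/4$. Hoeffding's inequality gives $\Pr(G_i<-D)\le e^{-D/145}$ and $\Pr(G_0<K/8)\le e^{-K/9248}\le e^{-D/145}$.

Suppose that (R1) holds and that $v$ starts with a wrong move. For a parity course, replace $v$ by the key string of the same length. A block without a wrong move is unaffected. Every other block gains, and the first gains at least $4D-17$. The key string earns $G_i-\gamma^{|v|}G_{i+|v|}\le G_i+D$, so (R2) follows.

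For a tabular course, the residual after the wrong move is uniform. If all $n$ such residuals are poor, then $G(x_i,v)\le-4D+8+D\le G_i-1$. In both cases, a biased course fails to be rich with probability at most $T^2e^{-D/145}$.

\emph{Unregularized values.} A seed contains fewer than $T^2$ courses. Except with probability $2T^3e^{-D/145}$, the course $M(i,a)$ is rich, while all other courses and the residual $x^a$ are poor. Assume this from now on.

A plan from an active state consists of a string of moves followed by exit or by the final move. By backward induction on the generation, a plan that meets only poor courses earns at most $5D$. Indeed, its moves earn at most $D$, the final move earns $4D$, and exit is worth at most $5D\gamma^L\le1$.

We now compare unregularized optimal action values along the script, using \eqref{eq:num}.
\begin{itemize}
\item At the seed, $a$ is worth at least $-4D-9+\gamma^{L+1}K/8\ge5D+1$. Both other actions discard the rich course and are worth at most $5D$.
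\item At the next state, exit is worth at least $10D$. Both moves discard the rich offer and are worth at most $5D$.
\item At position $i'<n$ of the rich course, the key move is worth at least $G_{i'}+4D\gamma^{n-i'}\ge D$. Exit is worth at most $1$. By (R2), the wrong move is worth at most $G_{i'}-1+4D\gamma^{n-i'}$.
\item At position $n$ of that course, both moves are worth $4D$, and exit is worth at most $1$.
\end{itemize}
Thus every departure from the script loses at least $1$.

\emph{Regularization.} At temperature $1/(4T)$, the entropy raises each optimal action value by an amount between $0$ and $(\log3)/4<1/2$. Each departure therefore has probability at most $e^{-2T}$. There are at most $2(n+3)$ possible departures. Since $T\le e^{D/2000}$, the total failure probability is at most $T^4e^{-D/145}\le\eta/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
Replace the expert by the script, choosing uniformly among equivalent actions as the expert does. A trial is accepted with probability at least $1/2$. By Lemma~\ref{lem:script}, the replacement changes the law of a record by at most $2\eta/3$.

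Under the script, time $1$ gives case (b) of $\Lcal_u$, times $2,\dots,L$ give case (c), and times $t\ge t_0$ give case (d). No rejection occurs at these times, so all courses other than the biased offer are independent and uniform.

It remains to consider moves at an active state $(j,i)$ with $i<n$. For $j<J$, time $0$ contributes the weight $(1-\theta(s,a))\,p_j/(2n)$, with $M(i,a)$ biased.

For $j\ge1$, seeds of generation $j-1$ also contribute, at time $L+1+i$. They have weight $p_{j-1}\beta^{L+1+i}$, the move $u_i$, and a biased current course. Move the density factor of $x[1]$ into the weight, so that only the later entries are biased. For $1\le j<J$, the identity $p_j=4n\beta^{L+1}p_{j-1}$ turns this weight into
\[
p_{j-1}\beta^{L+1+i}\,\one\{a=u_i\}\Big(1+\frac{(-1)^{x[1]}}8\Big)=\frac{p_j}{2n}\,\theta(s,a).
\]
The two contributions add up exactly to case (a).

Only the moves at positions $i<n$ of generation $J$ are left over. Their weight is at most $p_{J-1}n\beta^{L+1}\le4^{-D}$, out of a total weight of at least $1$. Finally, $2\eta/3+4^{-D}\le\eta$.
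\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
The test action needs one more call, so there are at most $q+1$ calls. Each record, and the test seed, has at most two \emph{candidate} courses that might be biased. The candidates are determined by its case, position and action. Call the entries of a candidate that might be overwritten its \emph{hidden entries}, numbered along the key. The $m$th hidden entry belongs to a substring of $u$ of length at least $mD$.

For a candidate $\iota$, let \emph{world} $(\iota,m)$ be the null game with only the first $m$ hidden entries of $\iota$ biased. World $(\iota,0)$ is the null game. Couple these worlds and the planted game by using the same key, null records, biasing coins, names and randomness of the learner. Answer the RL calls as in Lemma~\ref{lem:gumbel}, with noise that is fresh for each call and common to all worlds.

A simulator or RL call at a tree node determines an action history. It runs from the root to the queried node and then along the answer, which for an RL call we extend to the sink. The call \emph{uses} an entry if this history plays the entry's string on its course. A history uses at most one entry of each length in a given course. Moreover, it can use hidden entry $m$ only if it uses all earlier ones. The demonstrations themselves reveal no hidden entry.

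Follow the calls made in the null game. Say that a call is \emph{bad} if, for some candidate $\iota$, one of the following holds:
\begin{itemize}
\item answered in the null game, it uses hidden entry $1$ of $\iota$;
\item for some $m\ge1$, answered in world $(\iota,m)$, it uses hidden entry $m$ of $\iota$.
\end{itemize}

A call that is not bad has the same answer in all worlds. To see this, note that worlds $(\iota,m-1)$ and $(\iota,m)$ differ only in hidden entry $m$, which the call avoids in both. For a simulator call the answers are then equal. For an RL call, both answers maximize the same function over the paths that avoid this entry, so they are again equal. Within any one tree, the planted game coincides with one of the worlds. Hence the planted and null games agree unless some call is bad.

All worlds have the same transcript before the first bad call, so this call is actually made in the world that witnesses it. It therefore suffices to bound the probability that the run in world $(\iota,m)$ uses hidden entry $m$, and that the null run uses hidden entry $1$.

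In the null game, the key is independent of all histories. So hidden entry $m$ of $\iota$ is used with probability at most $(q+1)2^{-mD}$. In world $(\iota,m)$, the joint law of the key, the records and the test seed has density at most $(9/8)^m$ with respect to the null game. Summing over at most $2(q+1)$ candidates, the probability of a bad call is at most
\[
2(q+1)^2\Big(2^{-D}+\sum_{m\ge1}(9/8)^m2^{-mD}\Big)\le6(q+1)^22^{-D}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lpn}]
The difficulty is that in case (a) the choice of the biased course depends on $z$. We adapt the rerandomization used in the search-to-decision reduction for LPN \cite{KSS10}.

Let $f_l(z)=\ip{v_l}z+b_l$, for $l=1,2$, be known affine forms, and let $E\subseteq\F^2$ be a known set. Take a sample $(c,y)$, and draw $\omega,\xi\in\F^2$ uniformly. If $\omega\notin E$, output a uniform check. Otherwise output
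\[
c'=c+\xi_1v_1+\xi_2v_2,\qquad y'=y+\xi_1(b_1+\omega_1)+\xi_2(b_2+\omega_2).
\]
If $(c,y)$ is uniform, then so is the output. If $y=\ip cz+e$, then $c'$ is uniform and independent of $(e,\omega,\xi)$, and
\[
y'+\ip{c'}z=e+\xi_1\big(f_1(z)+\omega_1\big)+\xi_2\big(f_2(z)+\omega_2\big).
\]
This bit equals $e$ when $\omega=f(z):=(f_1(z),f_2(z))$, and it is uniform otherwise. So if $f(z)\notin E$, the output is a uniform check. If $f(z)\in E$, its key entry is $0$ with probability $\frac14\cdot\frac34+\frac34\cdot\frac12=\frac9{16}$, so it is exactly a biased check. Given $z$, repeated outputs are independent.

Taking $E=\F^2$ produces the biased courses in cases (b) and (c) and in the test seed. In case (a), draw $j$, $i$, $a$, a uniform first check of $x$, and a uniform number $U\in[0,1]$. The bits $f_1(z)=a+u_i$ and $f_2(z)=x[1]$ are known affine forms in $z$. The event $U<\theta(s,a)$ has the form $f(z)\in E$ for a known set $E$. Generate the later checks of $x$ with the set $E$, and the checks of $M(i,a)$ with its complement. Draw all other courses uniformly. This gives $\Lcal_u$ from LPN samples and $\Lcal_0$ from uniform pairs.
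\end{proof}

\section{Supporting lemmas}

The first lemma is the random utility representation of the nested logit model \cite{McF78,Cardell97}. We include a proof in our notation.

\begin{lemma}\label{lem:gumbel}
Consider a finite tree of action histories in a deterministic MDP, with all paths ending in a sink. There are random variables $\zeta$, one for each path and not depending on the reward, with the following property. For every reward $r$, the path that maximizes
\[
\sum_{h<\ell}\gamma^hr(s_h,a_h)+\gamma^\ell V_r^*(\mathrm{sink})+\zeta
\]
has the law of a trajectory of $\pi_r^*$. Here $\ell$ is the length of the path.
\end{lemma}
\begin{proof}
Attach to each leaf a Gumbel variable $Y$, with $\Pr(Y\le y)=\exp(-e^{-y})$. Attach to each edge a positive stable variable $Z$, with $\E e^{-tZ}=e^{-t^\gamma}$. Take all these variables independent, and set
\[
\zeta=\tau\Big(\sum_{h=1}^\ell\gamma^h\log Z_h+\gamma^\ell Y\Big).
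\]
We show by induction from the leaves that the best continuation from a node $s$ has the law of $\pi_r^*$, and that its score is $V_r^*(s)+\tau Y'$ for a Gumbel variable $Y'$ independent of it.

The best score through the action $a$ is $Q_r^*(s,a)+\tau\gamma(Y'_a+\log Z_a)$. Moreover,
\[
\Pr\big(\gamma(Y_a'+\log Z_a)\le y\big)=\E\exp\big(-Z_ae^{-y/\gamma}\big)=\exp(-e^{-y}).
\]
So the action values are perturbed by independent Gumbel variables, which are also independent of the continuations. The maximizing action therefore has law $\pi_r^*(\cdot|s)$. It is independent of the maximum, which equals $V_r^*(s)$ plus $\tau$ times a Gumbel variable.
\end{proof}

\begin{lemma}[Longer demonstrations]\label{lem:stretch}
Let $\kappa\ge1$ and $\gamma^{\kappa H}\ge1/2$. Take a realizable base instance with discount factor $\gamma^H$, one-step demonstrations, drift at most $\kappa$ and mismatch coefficient $\vartheta$. There is an instance on $\Scal\times\{1,\dots,H\}$ with discount factor $\gamma$, demonstrations of length $H$, the same $k,\tau,w^E$, drift at most $\kappa$, and mismatch coefficient at most $8\vartheta$.

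A learner that achieves $\Gap\le\varepsilon$ on the new instance yields a learner that achieves $\tau\ip{\nu_0}{\kl_{\hat r}}\le2\varepsilon$ on the base instance. The latter makes no more calls and has polynomial overhead in time.
\end{lemma}
\begin{proof}
For $h<H$, every action at $(s,h)$ has zero features and leads to $(s,h+1)$. At $(s,H)$, an action has its base features and leads to $(s',1)$, where $s'$ is its base successor. For a reward $r$ on the new instance, define the base reward
\[
r'(s,a)=r((s,H),a)+\sum_{h<H}\gamma^{h-H}\,\tau\log\sum_{a'}e^{r((s,h),a')/\tau}.
\]
The function $\gamma^{1-H}V^*_r(s,1)$ solves the base Bellman equation for $r'$. Hence $\pi_r^*(\cdot|s,H)=\pi^*_{r'}(\cdot|s)$. For $h<H$, the optimal policy at $(s,h)$ is the softmax of the immediate reward. For $r=r_{w^E}$ the added term is constant, so the two experts agree at the decision states.

Let $\nu_0'(s,h)$ be proportional to $\nu_0(s)\gamma^{\kappa(h-1)}$. The drift inequality is an equality for $h>1$. For $h=1$, it is the base inequality $\nu_1\le\gamma^{-\kappa H}\nu_0$.

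We have $\nu_0'(s,h)\ge\nu_0(s)/(2H)$. The copies of the $t$th base state are visited no earlier than time $(t-1)H$. So the discounted occupancy of $(s,h)$ is at most
\[
2(1-\gamma)\sum_t\gamma^{tH}\nu_t(s)\le\frac{2(1-\gamma)}{1-\gamma^H}\,\vartheta\nu_0(s)\le\frac{4\vartheta}H\nu_0(s).
\]
This gives the bound $8\vartheta$.

A demonstration of length $H$ contains exactly one base decision, and its state has law $\nu_0$. Thus every call can be simulated by at most one base call. Finally, \eqref{eq:gap} gives $\Gap(r)\ge\gamma^{H-1}\tau\ip{\nu_0}{\kl_{r'}}$.
\end{proof}

\begin{proposition}[The data are sufficient]\label{prop:stat}
Suppose that the expert is realizable and that $P$ and $\phi$ are known. Maximum likelihood on the first decisions of $\tilde\Ocal\big(k\vartheta^2/((1-\gamma)^4\varepsilon^2)\big)$ demonstrations achieves $\Gap\le\varepsilon$ with probability $9/10$.
\end{proposition}
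\begin{proof}
The loss $-\tau\log\pi_w^*(a|s)=V_w^*(s)-Q_w^*(s,a)$ is $2/(1-\gamma)$-Lipschitz in $w$ for the $\ell_1$ norm. Its excess over the loss of $w^E$ is therefore bounded by $4/(1-\gamma)$ in absolute value. By \eqref{eq:gap}, the mean excess satisfies $\tau\ip{\nu_0}{\kl_w}\ge(1-\gamma)\Gap(r_w)/\vartheta$.

The set $W$ has an $\epsilon$-net of size at most $(3/\epsilon)^k$ for $\epsilon\le1$. Apply Hoeffding's inequality on a net with $\epsilon=(1-\gamma)^2\varepsilon/(8\vartheta)$. With the stated sample size and probability $9/10$, the empirical excess is within $(1-\gamma)\varepsilon/\vartheta$ of its mean for all $w\in W$. The maximum likelihood estimate has nonpositive empirical excess, and the claim follows.
\end{proof}

\end{document}
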